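\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fn}{\mathfrak n}
\DeclareMathOperator{\sinc}{sinc}

\title{The Gain from Optimal Liquidation with Time-Homogeneous Propagators: Worst-Case Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask by how much the optimal strategy in the propagator model of Abi Jaber and Neuman can outperform the strategies prescribed by models with temporary impact only. We consider convolution kernels that are nonnegative and nonnegative definite on every horizon, with no initial price distortion and no running inventory penalty. Let $N$ be the ratio of the transient to the temporary cost of trading at constant speed. For a martingale price, we prove that the optimal strategy divides the cost of the best constant speed by at most $O(\log N/\log\log N)$, and we give one explicit decreasing kernel that attains this order. Dividing the transient cost by a large factor $R$ requires a gross volume of $R^{\Omega(R)}$ times the order size. Signals change the answer. For nonincreasing kernels and zero initial inventory, the worst-case ratio of profits is $\exp(\Theta(\sqrt{\log N}))$ if the drift of the price is constant or Brownian, and $N^{1-o(1)}$ if it is a mean-reverting Ornstein--Uhlenbeck process. The bound for martingale prices rests on a new inequality: the $n$-th Christoffel function of a probability measure with nonnegative Fourier transform is at least $1/(54(n+1))$ at the origin.
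\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91G80, 93E20, 42A82, 42C05
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal liquidation, propagator models, predictive signals, transaction-triggered price manipulation, Christoffel function
\end{description}

\section{Introduction}

A large sale depresses the price, and the price recovers only gradually. Propagator models \cite{BGPW,Gatheral} describe this recovery by a kernel $H$. A trader who sells at speed $u$ receives the price
\[
P_t-\lambda u_t-\int_0^tH(t-s)u_s\,ds,
\]
where $P$ is the unaffected price, $\lambda>0$ is the coefficient of temporary impact, and the integral is the transient impact. When $H=0$, the optimal strategies are elementary. A risk-neutral trader facing a martingale price sells at constant speed \cite{AC}, a schedule known as TWAP. If the price has a drift, she adds a correction that is linear in her forecast \cite{CJ,LN}.

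Much work has gone into the case $H\ne0$. Exponential kernels were treated by Obizhaeva and Wang \cite{OW} and, with signals, by Neuman and Vo\ss{} \cite{NV}. Gatheral, Schied and Slynko \cite{GSS} treated convex kernels, and Alfonsi and Schied \cite{AS} completely monotone ones. Convexity matters here. Alfonsi, Schied and Slynko \cite{ASS} found that without it an optimal seller may alternate large purchases and sales, even though no round trip is profitable. They called this transaction-triggered price manipulation.

Abi Jaber and Neuman \cite{AJN} removed all assumptions on the shape of the kernel. They found the optimal strategy explicitly, for a general signal and for nonnegative, nonnegative definite kernels subject to a square-integrability and continuity condition. Their formula is exact, but it does not show how low the optimal cost can be. The main objective of this paper is to bound that cost from below, uniformly in the kernel, and to construct kernels for which the bound has the right order. This measures how far their solution can improve on the elementary strategies.

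We work with the convolution kernels that are admissible in \cite{AJN} for every horizon. We assume that there is no initial price distortion and, except in Proposition~\ref{prop-risk}, no running inventory penalty. Let $N$ be the transient cost of TWAP divided by its temporary cost. Nonnegative definiteness alone shows that the optimal strategy gains at most a factor $1+N$ over TWAP. We obtain the following worst-case gains as $N\to\infty$.
\begin{center}
\begin{tabular}{lll}
\hline
Drift of the price & Setting & Worst-case gain\\
\hline
none & ratio of liquidation costs & $\Theta(\log N/\log\log N)$\\
constant or Brownian & ratio of profits & $\exp(\Theta(\sqrt{\log N}))$\\
Ornstein--Uhlenbeck & ratio of profits & $N^{1-o(1)}$\\
\hline
\end{tabular}
\end{center}
The first row is Theorem~\ref{thm-liq}. The other two are Theorem~\ref{thm-signal}; there the kernel is nonincreasing and the initial inventory is zero. The first row follows from Theorem~\ref{thm-turn}, which shows that transaction-triggered price manipulation needs superexponential turnover to produce large savings. These bounds come from the sign condition $H\ge0$, and the first row fails if that condition is imposed only up to the trading horizon (Remark~\ref{rem-cos}).

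Without a signal, the liquidation problem is equivalent to best linear unbiased estimation of the mean of a stationary process, with TWAP as the sample mean. That literature mostly studies a fixed covariance over long horizons; see Ginovyan \cite{Gin}. Convex covariances were studied by H\'ajek \cite{Hajek}, and for them the gain is bounded (Remark~\ref{rem-convex}). The work closest to ours is by Dette and Zhigljavsky \cite{DZ}. They express the variance of estimators built from derivatives through the Christoffel function of the spectral measure at the origin. They show that it tends to zero for a large class of smooth kernels, and they find its rate for two particular families. We use the same link, and our first example is a quantitative version of their phenomenon. What we add is a limit on the rate that holds for all nonnegative kernels at once (Theorem~\ref{thm-chr}). We know of no earlier bound of this kind.

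That theorem is related to the extremal problems of Wiener and Tur\'an for positive definite functions \cite{Shapiro,GT,KR}. From them we take the observation that a positive definite measure is most concentrated at the origin. This settles the case of a measure carried by the origin and the zeros of the test polynomial. A general measure may be spread over arbitrarily many scales, and we treat it by a comparison of logarithmic potentials. Finally, Smerlak \cite{Smerlak} has recently studied optimal trading filters and the value of signals for a given impact model, and Lee \cite{Lee} has studied which nonlinear transient models admit profitable round trips. Our question, the worst case over linear models without such round trips, is complementary to theirs.

\paragraph{Organization of the paper.} Section~\ref{sec-model} introduces the model and the benchmarks. Section~\ref{sec-trans} rewrites the problem in terms of a spectral measure. The main results are stated in Section~\ref{sec-results}, and the extremal kernels are built in Section~\ref{sec-examples}. Sections~\ref{sec-chr}--\ref{sec-signal} prove the bounds that hold for all kernels, and Section~\ref{sec-lemmas} proves two auxiliary lemmas.

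\section{Model setup and benchmark strategies}\label{sec-model}

Fix $T>0$ and a filtered probability space that satisfies the usual conditions and carries an $(\mathcal F_t)$-Brownian motion $W$. As in the numerical section of \cite{AJN}, the unaffected price is
\begin{equation}\label{eq-price}
P_t=M_t+\int_0^tI_s\,ds,\qquad dI_t=-\gamma I_t\,dt+\sigma\,dW_t,
\end{equation}
where $M$ is a square-integrable martingale, $I_0\in\R$ and $\gamma,\sigma\ge0$. The martingale case is $I_0=\sigma=0$.

Functions on an interval are extended by zero, and $\|f\|$ is the $L^2$ norm. Kernels are extended to even functions on $\R$. The transient cost of a compactly supported $f\in L^2(\R)$ is
\[
\cE(f):=\frac12\iint H(t-s)f(s)f(t)\,ds\,dt.
\]

\begin{definition}[Time-homogeneous propagators]\label{def-H}
The class $\cH$ consists of the locally square-integrable even functions $H:\R\to[0,\infty]$ such that $\cE(f)\ge0$ for every compactly supported $f\in L^2(\R)$. The subclass $\cH_\downarrow$ consists of those that are nonincreasing on $(0,\infty)$.
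\end{definition}

Thus $H\in\cH$ exactly when $H(t-s)\mathbf 1_{\{s<t\}}$ belongs to the class $\mathcal G$ of \cite{AJN} for every horizon. The exponential and power-law kernels considered there lie in $\cH_\downarrow$.

Let $\cA$ be the set of progressively measurable $u$ with $\E[\sup_{t\le T}u_t^2]<\infty$. For $q\in\R$ put $Q_t=q-\int_0^tu_s\,ds$ and $Z_t=\int_0^tH(t-s)u_s\,ds$. Given $\lambda>0$ and $\phi,\varrho\ge0$, the performance functional of \cite{AJN}, with no initial distortion, is
\[
J(u):=\E\Big[\int_0^T(P_t-Z_t-\lambda u_t)u_t\,dt+Q_TP_T-\phi\int_0^TQ_t^2\,dt-\varrho Q_T^2\Big].
\]
With $\alpha_t:=P_t-\E[P_T\mid\mathcal F_t]$, it equals $q\,\E[P_T]+\E[\int_0^T\alpha_tu_t\,dt]-C(u)$, where
\[
C(u):=\E\Big[\lambda\|u\|^2+\cE(u)+\phi\int_0^TQ_t^2\,dt+\varrho Q_T^2\Big].
\]

Selling one share at constant speed over $[0,\tau]$ has temporary cost $\lambda/\tau$ and transient cost
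\[
e_\tau:=\cE(\tau^{-1}\mathbf 1_{[0,\tau]})=\frac1\tau\int_0^\tau\Big(1-\frac t\tau\Big)H(t)\,dt.
\]
We call $N:=Te_T/\lambda$ the \emph{impact ratio}. It is nondecreasing in $T$. We also define
\[
\fn(N):=\min\{n\ge1:(n!)^2\ge N\},\qquad\text{so that}\qquad \fn(N)\sim\frac{\log N}{2\log\log N}.
\]

\paragraph{Benchmark without a signal.} For a martingale price, $\alpha=0$. We compare $C^*:=\inf_{\cA}C$ with $C^0$, the minimum of $C$ over deterministic constant speeds.

\paragraph{Benchmark with a signal.} Let $\psi(t):=\int_0^te^{-\gamma s}ds$, and let $\cA_0\subset\cA$ consist of the strategies
\[
u_t=X_t+Y_t\,\psi(t),\qquad X,Y\text{ c\`adl\`ag square-integrable martingales}.
\]
When $H=0$ and $\phi=0$, the first order condition is $2\lambda u_t=\alpha_t+2\varrho\,\E[Q_T\mid\mathcal F_t]$. Since $\alpha_t=e^{\gamma t}I_t(\psi(t)-\psi(T))$ and $e^{\gamma t}I_t$ is a martingale, its solution lies in $\cA_0$. So $\cA_0$ contains the optimal strategy of every such model, however its coefficients $\lambda$ and $\varrho$ are tuned. We compare $J^*:=\sup_{\cA}J$ with $J^0:=\sup_{\cA_0}J$.

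The values $C^*$ and $J^*$ are those achieved by the strategy of \cite{AJN}. Our proofs do not use its formula.

\section{Transformation of the cost functional}\label{sec-trans}

Throughout, $K$ denotes a positive absolute constant that may change from line to line, $\hat f(\xi)=\int e^{i\xi t}f(t)\,dt$, and $\sinc t=(\sin t)/t$. We write $\kappa(t):=(1-|t|)^+$, so that $\hat\kappa(\xi)=\sinc^2(\xi/2)$. Replacing $u_t$, $H(t)$, $\lambda$, $\phi$ by $Tu_{Tt}$, $H(Tt)$, $\lambda/T$, $\phi T$ preserves the costs and the impact ratio. It also preserves the form of \eqref{eq-price}, with $\gamma T$ in place of $\gamma$. We may therefore take $T=1$ whenever convenient.

\subsection{The spectral measure}
If $H\in\cH$ is continuous and finite, Bochner's theorem gives a finite symmetric measure $\mu$ with $H=\hat\mu$. Then
\begin{equation}\label{eq-spec}
\cE(f)=\frac12\int|\hat f|^2d\mu,\qquad\text{and we set}\qquad m_2(s):=\int_{|\xi|\le s}\xi^2\,\mu(d\xi).
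\end{equation}

\begin{remark}\label{rem-smooth}
It suffices to prove linear inequalities between values of $\cE$ for such kernels. Indeed, for $H\in\cH$ the kernel $H_\delta=H*\delta^{-1}\kappa(\cdot/\delta)$ is continuous, finite and nonnegative. Its cost at $f$ is $\cE(f*\delta^{-1}\mathbf 1_{[0,\delta]})$, which is nonnegative and tends to $\cE(f)$ as $\delta\to0$. Moreover $H_\delta\in\cH_\downarrow$ if $H\in\cH_\downarrow$. The reason is that a convolution of two nonnegative even functions that are nonincreasing on $(0,\infty)$ is again such a function, as one sees by writing both as mixtures of indicators of symmetric intervals.
\end{remark}

\subsection{Reduction of the signal problem}
Let $T=1$ and $q=\phi=0$. For $0<\tau\le1$ and $f\in L^2([0,\tau])$ define
\[
\fc(f):=\lambda\|f\|^2+\cE(f)+\varrho\Big(\int f\Big)^2,\qquad
\ell_\tau(f):=\int_0^\tau(\psi(t)-\psi(\tau))f(t)\,dt.
\]
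Let $v(\tau)$ be the supremum of $\ell_\tau(f)^2/(4\fc(f))$ over $0\ne f\in L^2([0,\tau])$. Let $v^0(\tau)>0$ be the same supremum over the span of $1$ and $\psi$ on $[0,\tau]$. The next two lemmas are proved in Section~\ref{sec-lemmas}.

\begin{lemma}\label{lem-red}
We have
\begin{equation}\label{eq-red}
J^*\le I_0^2v(1)+\sigma^2\int_0^1v(\tau)\,d\tau,\qquad
J^0=I_0^2v^0(1)+\sigma^2\int_0^1v^0(\tau)\,d\tau.
\end{equation}
If $0\neq f\in C^1(\R)$ is supported in $[0,\frac12]$ and $\int f=0$, then
\begin{equation}\label{eq-test}
J^*\ge\Big(I_0^2+\frac{\sigma^2}2\Big)\frac{(\int\psi f)^2}{4\fc(f)}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem-bench}
If $H\in\cH$ is continuous and finite, then $v^0(\tau)\,m_2(e^{-\gamma}/4)\le Ke^{2\gamma}$ for all $0<\tau\le1$.
\end{lemma}

\section{Main results}\label{sec-results}

\subsection{Liquidation without a signal}
The first result bounds the transient cost of any schedule from below in terms of its net and gross volumes. It does not involve temporary impact.

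\begin{theorem}\label{thm-turn}
Let $H\in\cH$ and $f\in L^2([0,T])$. For every integer $n\ge1$,
\begin{equation}\label{eq-turn}
e_T\Big(\int f\Big)^2\le108\,n\,\bigg(\pi\,\cE(f)+\frac{e_T}{(n!)^2}\Big(\int|f|\Big)^2\bigg).
\end{equation}
\end{theorem}

The extremal order is attained by the strictly decreasing kernel
\begin{equation}\label{eq-Hstar}
H_*(t):=\frac{6(t-\sin t)}{t^3}.
\end{equation}

\begin{theorem}\label{thm-liq}
Assume that $P$ is a martingale and $\phi=0$.
\begin{itemize}
\item[\bf(i)] For every $H\in\cH$ and $\varrho\ge0$,
\[
C^*\ge\frac{C^0}{340\,\fn(N)}.
\]
\item[\bf(ii)] The kernel $H=H_*(\cdot/T)$ belongs to $\cH_\downarrow$. For this kernel and $\varrho\ge1$, we have $C^*\le13\,C^0/n$ for every odd $n$ with $(2\pi n)^{2n}\le N$.
\end{itemize}
Hence, for $q\ne0$ and $\varrho\ge1$, the supremum of $C^0/C^*$ over the pairs $(H,\lambda)$ with impact ratio $N$ has order $\log N/\log\log N$ as $N\to\infty$, both in $\cH$ and in $\cH_\downarrow$.
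\end{theorem}

For nonincreasing kernels the bound extends to a running inventory penalty, if the duration of the TWAP is optimized and the terminal penalty is large enough.

\begin{proposition}\label{prop-risk}
Assume that $P$ is a martingale, $H\in\cH_\downarrow$ and $\phi,\varrho\ge0$. Let
\[
c^0:=\inf_{0<\tau\le T}\Big(\frac\lambda\tau+e_\tau+\frac{\phi\tau}3\Big)
\]
be the least cost of selling one share at constant speed and then stopping. Then
\[
C^*\ge \frac{q^2\min\{c^0,\varrho\}}{610\,\fn(N)}.
\]
\end{proposition}

Theorem~\ref{thm-liq}(ii) is proved in Section~\ref{sec-ex1}, and the other statements in Section~\ref{sec-liq}.

\begin{remark}\label{rem-turn}
Suppose that $e_T>0$ and that $f$ sells one share at a transient cost of at most $e_T/R$, where $R\ge680$. Taking $n=\lfloor R/680\rfloor$ in \eqref{eq-turn} gives $\int|f|\ge n!/\sqrt{216n}$. So the gross volume is $R^{\Omega(R)}$ as $R\to\infty$. Conversely, \eqref{eq-ex1} below shows that a gross volume of $R^{O(R)}$ suffices for the kernel $H_*(\cdot/T)$.
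\end{remark}

\begin{remark}\label{rem-cos}
Theorem~\ref{thm-liq}(i) does not hold for every kernel that is admissible on a single horizon. Take $T=1$, $\varrho\ge1$ and $H(t)=\cos t$, which is nonnegative definite on $\R$ and positive on $[0,1]$. There is a bounded $f$ on $[0,1]$ with $\int f=1$ and $\hat f(1)=0$, so that $\cE(f)=0$. Thus $C^*\le K\lambda q^2$, and $C^0/C^*$ has order $N$ as $\lambda\to0$.
\end{remark}

\begin{remark}\label{rem-convex}
If $H\in\cH_\downarrow$ is convex on $(0,\infty)$, the factor $340\,\fn(N)$ can be replaced by $4/3$. This is the setting of \cite{Hajek}, and we include the short argument only for comparison. On $(0,1]$ such a kernel is a mixture of a constant and of the kernels $\kappa(t/a)$ with $a\le1$. For the latter, $2e_1=a(1-a/3)$, while $2\cE(f)=a^{-1}\|f*\mathbf 1_{[0,a]}\|^2\ge\frac a{1+a}(\int f)^2$ by the Cauchy--Schwarz inequality. Finally, $(1+a)(1-a/3)\le4/3$. Unbounded gains without a signal therefore come only from the non-convex kernels that \cite{AJN} allows.
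\end{remark}

\subsection{Trading on a signal}

\begin{theorem}\label{thm-signal}
Let $q=\phi=0$. Fix $T>0$, $\varrho\ge0$ and a signal \eqref{eq-price} with $I_0^2+\sigma^2>0$. Let $\mathcal R(N)$ be the supremum of $J^*/J^0$ over all $H\in\cH_\downarrow$ and $\lambda>0$ whose impact ratio is at most $N$.
\begin{itemize}
\item[\bf(i)] If $\gamma=0$, there are absolute constants $K_1,K_2>0$ such that, for large $N$,
\[
\exp\big(K_1\sqrt{\log N}\big)\le\mathcal R(N)\le\exp\big(K_2\sqrt{\log N}\big).
\]
\item[\bf(ii)] If $\gamma>0$, then $N^{1-o(1)}\le\mathcal R(N)\le1+2N$ as $N\to\infty$.
\end{itemize}
\end{theorem}

The lower bounds are proved in Sections~\ref{sec-ex2} and~\ref{sec-ex3}, with kernels that depend on $N$. The upper bounds are proved in Section~\ref{sec-signal}.

\subsection{An inequality for Christoffel functions}
Theorem~\ref{thm-turn} is derived from the following result, which is proved in Section~\ref{sec-chr}.

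\begin{theorem}\label{thm-chr}
Let $\mu$ be a finite nonnegative measure on $\R$ with $\hat\mu\ge0$. For every complex polynomial $p$ of degree at most $n$,
\begin{equation}\label{eq-chr}
\mu(\R)\,|p(0)|^2\le54\,(n+1)\int|p|^2d\mu.
\end{equation}
\end{theorem}

\begin{remark}
The factor in \eqref{eq-chr} cannot be smaller than $\lfloor n/2\rfloor+1$. To see this, put $k=\lfloor n/2\rfloor$, and take Fej\'er's measure $\mu=\sum_{|j|\le k}(k+1-|j|)\delta_j$ and $p(\xi)=\prod_{j=1}^k(1-\xi^2/j^2)$. For $n=2$, the inequality with factor $2$ says that a law with nonnegative characteristic function has kurtosis at least $2$, a result that to our knowledge is due to Dreier \cite{Dreier}. We do not know whether $\lfloor n/2\rfloor+1$ suffices for all $n$. Nor have we determined the best constants in Theorems~\ref{thm-liq} and~\ref{thm-signal}.
\end{remark}

\section{Extremal examples}\label{sec-examples}

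In this section $T=1$.

\subsection{No signal: proof of Theorem~\ref{thm-liq}(ii)}\label{sec-ex1}
Direct integration gives
\begin{equation}\label{eq-Hstar2}
H_*(t)=\frac32\int e^{it\xi}\kappa(\xi)^2d\xi,\qquad
-H_*'(t)=\frac{6(2+\cos t)}{t^4}\Big(t-\frac{3\sin t}{2+\cos t}\Big).
\end{equation}
The last bracket vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2$, so it is positive for $t>0$. Thus $H_*\in\cH_\downarrow$. For later use, note that $H_*(t)\ge1-t^2/20$, so that $H_*\ge\kappa$. Also $-H_*'(t)\sim t/10$ at zero, and therefore
\begin{equation}\label{eq-Hstar3}
K^{-1}\frac t{1+t^4}\le-H_*'(t)\le K\frac t{1+t^4},\qquad t>0.
\end{equation}

Let $n$ be odd and let $p(y)=\sin(n\arcsin y)/(ny)$. Up to sign this is $T_n(y)/(ny)$, where $T_n$ is the Chebyshev polynomial. It is an even polynomial of degree $n-1$ with $p(0)=1$. It satisfies $|p(y)|\le\min\{1,1/(n|y|)\}$ for $|y|\le1$, and $|p(y)|\le(2|y|)^{n-1}$ for $|y|\ge1$. With $h=1/(2n)$, define real numbers $c_j$ by
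\[
p\Big(\frac{\sin h\xi}{\sin h}\Big)=\sum_{|j|\le(n-1)/2}c_je^{ij\xi/n}.
\]
Divide $[0,1]$ into $n$ equal intervals, and let $f=nc_j$ on the one centred at $\frac12+\frac jn$. Then $\int f=1$ and $|\hat f(\xi)|\le|p(\sin h\xi/\sin h)|$.

For $|\xi|\le1$ we have $|\xi|\le|\sin h\xi|/\sin h\le1$, so $|\hat f(\xi)|\le\min\{1,1/(n|\xi|)\}$ on the support of the spectral measure. Since $1/\sin h\le\pi n$, Parseval's identity gives $\sum c_j^2\le(2\pi n)^{2n-2}$. Consequently,
\begin{equation}\label{eq-ex1}
\cE(f)\le\frac34\int_\R\min\Big\{1,\frac1{n^2\xi^2}\Big\}d\xi=\frac3n,\qquad
\Big(\int|f|\Big)^2\le\|f\|^2=n\sum_jc_j^2\le\frac{(2\pi n)^{2n}}n.
\end{equation}
We have $0.47\le H_*(1)/2\le e_1\le1/2$. If $(2\pi n)^{2n}\le N=e_1/\lambda$, then $\lambda\|f\|^2\le1/n$, and so $C^*\le C(qf)\le4q^2/n$. On the other hand, for $\varrho\ge1$,
\[
C^0=q^2\Big(\frac1{\lambda+e_1}+\frac1\varrho\Big)^{-1}\ge\frac{4q^2}{13}.
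\]
This proves the claim. \qed

\subsection{Martingale drift: the lower bound in Theorem~\ref{thm-signal}(i)}\label{sec-ex2}
We hide $k$ lacunary oscillations in a decreasing kernel and trade so as to excite none of them. For $k\ge1$ and $0<\delta^2\le64^{-k}/2$, let
\[
S(t)=\sum_{j=1}^k32^j\cos(8^{-j}t),\qquad A=2^{1-k}\delta^{-2},\qquad H(t)=e^{-\delta^2t^2/2}\big(A+S(t)\big).
\]

\paragraph{Step 1. The kernel lies in $\cH_\downarrow$.} It is a product of nonnegative definite functions. It is positive because $|S|\le\frac{32}{31}32^k\le A/2$. Since $\delta^2(A+S)\ge2^{-k}=\sum_{j>k}2^{-j}$, we have for $t>0$
\[
-\frac{e^{\delta^2t^2/2}}tH'(t)=\delta^2\big(A+S(t)\big)+\sum_{j=1}^k2^{-j}\sinc(8^{-j}t)\ge\sum_{j=1}^\infty2^{-j}\sinc(8^{-j}t).
\]
If $t\le8\pi$, every term on the right is nonnegative. Otherwise let $l$ be the largest index with $8^{-l}t>\pi$. The terms with $j\le l$ add up to at least $-\sum_{j\le l}2^{-j}8^{j-l}/\pi\ge-\frac4{3\pi}2^{-l}$. The term $j=l+1$ is nonnegative. The remaining terms add up to at least $\frac12\sinc(\pi/8)\,2^{-l}$. As $\frac12\sinc(\pi/8)>0.48>\frac4{3\pi}$, we conclude that $H'\le0$.

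\paragraph{Step 2. The benchmark profit is bounded.} The spectral measure dominates $16$ times the sum of the two normal laws with means $\pm\frac18$ and variance $\delta^2\le\frac1{128}$. Hence $m_2(\frac14)$ is bounded below by a positive absolute constant. Lemmas~\ref{lem-red} and~\ref{lem-bench} give $J^0\le K(I_0^2+\sigma^2)$.

\paragraph{Step 3. A profitable round trip.} Let $b$ be the probability density on $[0,\frac12]$ proportional to $(t(\frac12-t))^{2k+3}$, and set
\[
f=\prod_{j=1}^k\Big(1+64^j\frac{d^2}{dt^2}\Big)b'\in C^1(\R).
\]
Then $\hat f(\xi)=-i\xi\,\hat b(\xi)\prod_j(1-64^j\xi^2)$. Thus $\int f=0$, $\int tf(t)\,dt=-1$, and $\hat f(8^{-j})=0$ for $1\le j\le k$. By Markov's inequality, differentiation multiplies the maximum on $[0,\frac12]$ of a polynomial of degree at most $4k+6$ by at most $4(4k+6)^2$. Since $\sup b\le K^k$, it follows that $\|f\|^2\le e^{K_0k^2}$ for an absolute constant $K_0$. We now choose
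\[
\lambda=\delta^2=\tfrac12\,64^{-k}e^{-K_0k^2}.
\]
On $[-1,1]$ the kernel differs from $A-2^{-k}t^2+S(t)$ by at most $A\delta^4/8+\delta^2\sup|S|/2\le32^k\delta^2$. The terms $A$ and $S$ contribute nothing to $\cE(f)$, and the quadratic term contributes $2^{-k}(\int tf)^2=2^{-k}$. Therefore
\[
\fc(f)\le2^{-k}+(32^k\delta^2+\lambda)\|f\|^2\le2^{1-k}.
\]
Here $\psi(t)=t$, so \eqref{eq-test} and Step 2 give $J^*/J^0\ge2^k/K$. The impact ratio is at most $A/\lambda\le\delta^{-4}\le e^{Kk^2}$. Taking the largest $k$ with $e^{Kk^2}\le N$ proves the lower bound. \qed

\subsection{Mean-reverting drift: the lower bound in Theorem~\ref{thm-signal}(ii)}\label{sec-ex3}
Fix $k\ge2$ and a smooth probability density $b$ supported in $[0,\frac12]$, and let $f=b^{(k)}$. Then $\int f=0$ and $|\int\psi f|=\gamma^{k-1}\int e^{-\gamma t}b(t)\,dt>0$. Take $H(t)=e^{-\delta^2t^2/2}$ and $\lambda=\delta^{2k}=1/N$, so that the impact ratio is at most $N$. The spectral measure is centred normal with variance $\delta^2$, and $|\hat f(\xi)|\le|\xi|^k$. Hence $\fc(f)=O(\delta^{2k})$ as $\delta\to0$, and by \eqref{eq-test} the value $J^*$ is at least of order $\delta^{-2k}$. Since $m_2(e^{-\gamma}/4)\sim\delta^2$, Lemmas~\ref{lem-red} and~\ref{lem-bench} give $J^0=O(\delta^{-2})$. Thus $\liminf_{N\to\infty}\mathcal R(N)/N^{1-1/k}>0$ for every $k$. \qed

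\section{Proof of Theorem~\ref{thm-chr}}\label{sec-chr}

The idea is to subtract from $\log|p|$ a multiple of the logarithmic potential of $\mu$, after smoothing both. Because $\hat\mu\ge0$, the potential is smallest at the origin. So $|p|$ is not small where the difference is not small. A flux identity then shows that this region has mass at least of order $1/n$.

\paragraph{Step 1. Normalization.} The measure $\kappa(\xi/s)\mu(d\xi)$ has Fourier transform $\hat\mu*\frac s{2\pi}\hat\kappa(s\,\cdot)\ge0$, and it increases to $\mu$ as $s\to\infty$. We may thus assume that $\mu$ is a compactly supported probability measure and that $p(0)=1$.

Since $\mu$ is symmetric, passing to the real even part of $p$ does not increase the integral. Then $p(\xi)=\prod_j(1-c_j\xi^2)$ with $c_j\in\mathbb C$. For real $\xi$ we have $|1-c\xi^2|\ge|1-(\operatorname{Re}c)^+\xi^2|$, so we may assume that all $c_j>0$. If no factor is left, there is nothing to prove. Otherwise we rescale $\xi$ so that $\sum c_j=\frac12$. The zeros $z$ of $p$, counted with multiplicity, are then real and satisfy
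\[
\sum_zz^{-2}=1,\qquad|z|\ge\sqrt2.
\]
Moreover $p(\xi)\ge1-\xi^2/2$ on $[-1,1]$, and hence $p^2\ge\kappa$ on $\R$.

Put $\varepsilon=\int p^2d\mu$ and $\eta=\frac1{17}$. As $17\pi<54$, it suffices to derive a contradiction from
\begin{equation}\label{eq-contra}
\pi(n+1)\varepsilon<\eta.
\end{equation}

\paragraph{Step 2. Two potentials.} The function $m=\kappa*\mu$ has a nonnegative integrable Fourier transform. Therefore
\begin{equation}\label{eq-m}
0\le m(x)\le m(0)=\frac1\pi\int_0^\infty\hat m(t)\,dt=\int\kappa\,d\mu\le\varepsilon.
\end{equation}
Define
\[
U(x)=\log|p(x+i)|,\qquad V(x)=\int_0^\infty\frac{1-\cos tx}t\,\hat m(t)\,dt,\qquad\zeta(x)=\sum_z\frac1{1+(x-z)^2}.
\]
By \eqref{eq-m} and $\hat m\ge0$, we have $0\le V(x)\le\pi\varepsilon|x|$. Recall that
\begin{equation}\label{eq-log}
\tfrac12\log(1+x^2)=\int_0^\infty\frac{1-\cos tx}t\,e^{-t}dt.
\end{equation}
The function $(\hat m(t)-e^{-t})/t$ is integrable on $(0,\infty)$, so $V(x)=\log|x|+O(1)$ at infinity. Hence
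\[
w:=U-(n+1)V
\]
is continuous, satisfies $w\le U$, and tends to $-\infty$ at infinity. The open set $D:=\{w>-\eta\}$ is therefore bounded.

Let $|x|\le1$. Then $|1-c_j(x+i)^2|\ge1+c_j(1-x^2)\ge1$, so $U(x)\ge0$. Also $1+(x-z)^2\le4z^2$ for every zero $z$. Together with \eqref{eq-contra}, this shows that
\begin{equation}\label{eq-source}
[-1,1]\subset D,\qquad\zeta\ge\tfrac14\ \text{ on }[-1,1].
\end{equation}

\paragraph{Step 3. The flux identity.} For $\delta>0$ let
\[
\Lambda_\delta g(x)=\frac1\pi\int_{|x-y|>\delta}\frac{g(x)-g(y)}{(x-y)^2}\,dy.
\]
This operator maps $\cos(t\,\cdot)$ to $a_\delta(t)\cos(t\,\cdot)$, where $a_\delta(t)=\frac2\pi\int_\delta^\infty(1-\cos th)h^{-2}dh$ increases to $|t|$ as $\delta\downarrow0$. Up to a constant, $U$ is a sum of translates of \eqref{eq-log}. By Fubini's theorem and dominated convergence, $\Lambda_\delta U\to-\zeta$ and $\Lambda_\delta V\to-\pi m$ uniformly on $\R$.

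Integrate $\Lambda_\delta w$ over $D$. The contribution of $(x,y)\in D\times D$ vanishes by antisymmetry, and the remaining integrand is nonnegative. Letting $\delta\downarrow0$, we obtain
\begin{equation}\label{eq-flux}
\int_D\big(\zeta+F-\pi(n+1)m\big)\,dx=0,\qquad F(x):=\frac1\pi\int_{\R\setminus D}\frac{w(x)-w(y)}{(x-y)^2}\,dy\ge0\quad(x\in D).
\end{equation}
Let $\Sigma=\{x\in D:\zeta(x)+F(x)\le\eta\}$. By \eqref{eq-contra} and \eqref{eq-m}, the integrand in \eqref{eq-flux} is nonnegative on $D\setminus\Sigma$. By \eqref{eq-source}, it is at least $\frac14-\eta$ on $[-1,1]\subset D\setminus\Sigma$. It follows that
\begin{equation}\label{eq-sink}
\pi(n+1)\int_\Sigma m\,dx\ge2\Big(\frac14-\eta\Big)=\frac{13}{34}.
\end{equation}

\paragraph{Step 4. If $x\in\Sigma$, then $|p|\ge\frac12$ on $[x-1,x+1]$.} Since $\zeta(x)\le\frac1{17}$, every zero satisfies $|x-z|\ge4$. For $|y-x|\le2$ we then have $(y-z)^2\ge\frac14(x-z)^2\ge\frac4{17}(1+(x-z)^2)$, and so
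\begin{equation}\label{eq-close}
0\le U(y)-\log|p(y)|\le\frac12\sum_z(y-z)^{-2}\le\frac{17}8\zeta(x)\le\frac18.
\end{equation}
In particular $\log|p(x)|\ge w(x)-\frac18>-\eta-\frac18>-\log2$.

Suppose that $|p(\xi)|<\frac12$ for some $\xi\in(x,x+1]$; the other side is treated in the same way. The function $\log|p|$ is concave on $[x-2,x+2]$, since the zeros are real and lie outside this interval. Hence $\log|p|<-\log2$ on $[x+1,x+2]$. By \eqref{eq-close}, on that interval
\[
w\le U<\tfrac18-\log2<-\eta-\tfrac12.
\]
So $[x+1,x+2]$ lies outside $D$, and
\[
F(x)\ge\frac1{2\pi}\int_1^2\frac{dh}{h^2}=\frac1{4\pi}>\eta.
\]
This contradicts $x\in\Sigma$.

\paragraph{Step 5. Conclusion.} By Step 4 and Chebyshev's inequality,
\[
\int_\Sigma m\,dx=\int\!\!\int_\Sigma\kappa(x-\xi)\,dx\,\mu(d\xi)\le\mu\big(|p|\ge\tfrac12\big)\le4\varepsilon.
\]
With \eqref{eq-contra} and \eqref{eq-sink} this gives $\frac{13}{34}<4\eta=\frac8{34}$, the desired contradiction. \qed

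\section{Proofs of Theorems~\ref{thm-turn} and~\ref{thm-liq}(i) and Proposition~\ref{prop-risk}}\label{sec-liq}

\begin{proof}[Proof of Theorem~\ref{thm-turn}]
Let $T=1$, and assume by Remark~\ref{rem-smooth} that $H=\hat\mu$. The measure $\mu_1(d\xi)=\kappa(\xi/2)\mu(d\xi)$ is carried by $[-2,2]$ and satisfies $\hat\mu_1=\pi^{-1}H*\sinc^2\ge0$. Since $\sinc^2\ge\kappa$ and $H\ge0$, its mass $\beta$ satisfies
\[
\beta=\frac1\pi\int H\sinc^2\ge\frac{2e_1}\pi.
\]
Let $p$ be the Taylor polynomial of degree $n-1$ at the origin of $e^{-i\xi/2}\hat f(\xi)=\int_0^1e^{i\xi(t-1/2)}f(t)\,dt$. Then $p(0)=\int f$, and the remainder on $[-2,2]$ is at most $\int|f|/n!$. Theorem~\ref{thm-chr} and \eqref{eq-spec} give
\[
\beta\Big(\int f\Big)^2\le54\,n\int|p|^2d\mu_1\le108\,n\bigg(2\cE(f)+\frac\beta{(n!)^2}\Big(\int|f|\Big)^2\bigg).
\]
If $e_1=0$, there is nothing to prove. Otherwise we multiply by $e_1/\beta\le\pi/2$.
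\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-liq}(i)]
Take $n=\fn(N)$ in \eqref{eq-turn}, and use $(\int|f|)^2\le T\|f\|^2$ and $Te_T=N\lambda$. As $108\pi<340$ and $108n+1\le340n$, we get
\begin{equation}\label{eq-key}
\Big(\frac\lambda T+e_T\Big)\Big(\int f\Big)^2\le340\,\fn(N)\big(\lambda\|f\|^2+\cE(f)\big).
\end{equation}
For $u\in\cA$, the mean $f(t)=\E[u_t]$ satisfies $C(f)\le C(u)$ by Jensen's inequality. The constant speed $T^{-1}\int f$ leaves the same terminal inventory as $f$. By \eqref{eq-key}, its cost is at most $340\,\fn(N)\,C(f)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-risk}]
By homogeneity and Jensen's inequality, it suffices to consider $q=1$ and a deterministic speed $f$. Write $c=C(f)$. If $|Q_T|>\frac14$, then $\varrho\le16c$ and we are done. Assume that $|Q_T|\le\frac14$, so that $\int f\ge\frac34$ and $c>0$. If $\phi T\le8c$, then \eqref{eq-key} gives
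\[
c^0\le\Big(\frac{16}9\cdot340\,\fn(N)+\frac83\Big)c\le610\,\fn(N)\,c.
\]

In the remaining case put $\tau=8c/\phi<T$, so that $\int_0^TQ_t^2\,dt\le\tau/8$. Then $|Q_t|\le\frac12$ for some $t\le\tau$. Hence $\|f\|^2\ge1/(4\tau)$ and $\lambda/\tau\le4c$. We claim that
\begin{equation}\label{eq-risk}
e_\tau\le48\pi\,\cE(f).
\end{equation}
This gives $c^0\le(4+48\pi+\frac83)c\le610c$, which finishes the proof.

To prove \eqref{eq-risk}, assume by Remark~\ref{rem-smooth} that $H=\hat\mu$, and let $\mu_1(d\xi)=\kappa(\tau\xi)^2\mu(d\xi)$. By \eqref{eq-Hstar2}, $\hat\mu_1=(3\pi\tau)^{-1}H*H_*(\cdot/\tau)$. Since $H_*\ge\kappa$, the mass $\beta$ of $\mu_1$ is at least $2e_\tau/(3\pi)$. The function $\hat\mu_1$ is even, nonnegative and nonincreasing on $(0,\infty)$, so its derivative has $L^1$ norm at most $2\beta$. By Fourier inversion, $|\xi|\mu_1(d\xi)$ has a density bounded by $\beta/\pi$. Since $\mu_1$ is carried by $|\xi|\le1/\tau$, Plancherel's identity yields
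\[
\int\xi^2|\hat Q|^2d\mu_1\le\frac\beta{\pi\tau}\cdot2\pi\int_0^TQ_t^2\,dt\le\frac\beta4.
\]
Integration by parts gives $\hat f(\xi)=1-Q_Te^{i\xi T}+i\xi\hat Q(\xi)$. By the triangle inequality in $L^2(\mu_1)$, we have $\sqrt{2\cE(f)}\ge(1-\frac14-\frac12)\sqrt\beta$. Thus $\beta\le32\,\cE(f)$, and \eqref{eq-risk} follows.
\end{proof}

\section{Proof of the upper bounds in Theorem~\ref{thm-signal}}\label{sec-signal}

For part (i), the monotonicity of $H$ enters through a doubling property of $m_2$. Let $f_0(t)=t-\frac12$ on $[0,1]$.

\begin{lemma}\label{lem-doub}
There is an absolute constant $L\ge1$ such that, for every continuous and finite $H\in\cH_\downarrow$:
\begin{itemize}
\item[\bf(i)] $m_2(2s)\le L\,m_2(s)$ for all $s>0$, and $\cE(f_0)\le L\,m_2(1)$;
\item[\bf(ii)] for all $s>0$ and all real even polynomials $p$ of degree at most $2n$,
\[
p(0)^2\,m_2(s)\le(2L^2)^n\int_{|\xi|\le s}p(\xi)^2\xi^2\,\mu(d\xi).
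\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\tilde m(s)=\int\xi^2\kappa(\xi/s)^2\mu(d\xi)$, so that $\frac14m_2(s/2)\le\tilde m(s)\le m_2(s)$. By \eqref{eq-Hstar2},
\[
\xi^2\kappa(\xi/s)^2=-\frac{s^3}{3\pi}\int H_*''(st)e^{i\xi t}dt,
\]
and $H_*''$ is integrable. Integrating against $\mu$ and then by parts, we find
\[
\tilde m(s)=\frac{2s^2}{3\pi}\int_0^\infty\big(-H_*'(st)\big)\big(-dH(t)\big).
\]
The measure $-dH$ is nonnegative. By \eqref{eq-Hstar3}, $\tilde m(s)$ is therefore within absolute constant factors of $\int_0^\infty\frac{s^3t}{1+s^4t^4}(-dH(t))$. Hence $m_2(2s)\le4\tilde m(4s)\le K\tilde m(s)\le Km_2(s)$.

Next let $r(t)=\int f_0(a)f_0(a+t)\,da$. Then $|r|\le1$ and $\int_0^1r=\frac12(\int f_0)^2=0$. Thus
\[
\cE(f_0)=\int_0^1Hr\,dt=\int_0^1\Big(\int_0^tr\Big)\big(-dH(t)\big)\le\int_0^1t\,\big(-dH(t)\big)\le K\tilde m(1)\le Km_2(1).
\]

(ii) We may assume that $p(\xi)=\prod_j(1-\xi^2/z_j^2)$, with at most $n$ factors and $z_j\in\mathbb C$. Let $B=\bigcup_j(|z_j|/2,2|z_j|]$. If $|\xi|\notin B$, then $p(\xi)^2\ge(3/4)^{2n}\ge2^{-n}$. So the total increase of $m_2$ on $[0,s]\setminus B$ is at most $2^n\int_{|\xi|\le s}p^2\xi^2d\mu$. The set $B\cap(0,s]$ is a disjoint union of intervals $(a_i,b_i]$ with $b_i\le4^{n_i}a_i$, where the integers $n_i$ satisfy $\sum n_i\le n$. By (i), crossing the $i$-th interval multiplies $m_2$ by at most $L^{2n_i}$. Since $m_2(0)=0$, the claim follows.
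\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $T=1$, and let $\Pi$ be the orthogonal projection of $L^2([0,\tau])$ onto the span of $1$ and $\psi$. It preserves $\ell_\tau(f)$ and $\int f$, and it does not increase $\|f\|$. Suppose that
\begin{equation}\label{eq-proj}
\cE(\Pi f)\le R\,\big(\lambda\|f\|^2+\cE(f)\big)\qquad\text{for all }0<\tau\le1\text{ and }f\in L^2([0,\tau]).
\end{equation}
Then $\fc(\Pi f)\le(1+R)\fc(f)$, so $v\le(1+R)v^0$, and \eqref{eq-red} gives $J^*\le(1+R)J^0$. The impact ratio for the horizon $\tau$ is at most $N$. After rescaling time, it therefore suffices to prove \eqref{eq-proj} for $\tau=1$, assuming $e_1\le N\lambda$.

(ii) As $H$ is nonincreasing, $\int_0^1H\le2e_1$. Young's inequality gives $\cE(\Pi f)\le2N\lambda\|f\|^2$, so we may take $R=2N$.

(i) Now $\Pi f=x+12yf_0$, where $x=\int f$ and $y=\int f_0f$. Hence
\begin{equation}\label{eq-split}
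\cE(\Pi f)\le2e_1x^2+288\,y^2\cE(f_0).
\end{equation}
We claim that, for every $n\ge1$,
\begin{equation}\label{eq-odd}
y^2\,\cE(f_0)\le K^n\big(\cE(f)+16^{-n^2}\cE(f_0)\|f\|^2\big).
\end{equation}
By Remark~\ref{rem-smooth} we may assume that $H=\hat\mu$, and we may also assume that $\cE(f_0)>0$. The even function
\[
\Phi(\xi)=\frac1\xi\int_0^1\sin\big(\xi(t-\tfrac12)\big)f(t)\,dt
\]
satisfies $\Phi(0)=y$ and $\xi^2\Phi^2\le|\hat f|^2$. Let $p$ be its Taylor polynomial of degree $2n$, and let $s=2^{-n}$. For $|\xi|\le s$ we have $|\Phi-p|\le s^{2n+2}\|f\|\le4^{-n^2}\|f\|$. Lemma~\ref{lem-doub}(ii) then gives
\[
y^2m_2(s)\le2(2L^2)^n\big(2\cE(f)+16^{-n^2}\|f\|^2m_2(s)\big).
\]
By Lemma~\ref{lem-doub}(i), $\cE(f_0)/m_2(s)\le L^{n+1}$. Multiplying by this ratio proves \eqref{eq-odd}.

Let $n\ge1$ be the least integer with $16^{n^2}\ge N$. Since $H\ge0$ and $|f_0|\le1$, we have $\cE(f_0)\le e_1\le N\lambda$. So the right-hand side of \eqref{eq-odd} is at most $K^n(\cE(f)+\lambda\|f\|^2)$. The first term of \eqref{eq-split} is controlled by \eqref{eq-key}, and $\fn(N)\le2n^2+1$ because $(j!)^2\ge4^{j-1}$. Thus \eqref{eq-proj} holds with $R=K^n$, where $n\le1+\sqrt{\log N}$ for $N\ge1$.
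\end{proof}

\section{Proofs of Lemmas~\ref{lem-red} and~\ref{lem-bench}}\label{sec-lemmas}

\begin{proof}[Proof of Lemma~\ref{lem-red}]
Solving \eqref{eq-price} gives
\[
\alpha_t=I_0\big(\psi(t)-\psi(1)\big)+\sigma\int_0^t\big(\psi(t-r)-\psi(1-r)\big)\,dW_r.
\]
Regard $u\in\cA$ as an element of $L^2(\Omega)\otimes L^2([0,1])$. Project the first factor onto the span of the constants and the Wiener integrals of deterministic functions. Since $u$ is adapted, the result has the form
\begin{equation}\label{eq-chaos}
\tilde u_t=g(t)+\int_0^tg_r(t-r)\,dW_r,
\end{equation}
with deterministic $g\in L^2([0,1])$ and $g_r\in L^2([0,1-r])$. The projection fixes $\alpha$. The form $\fc$ is deterministic, bounded, nonnegative and invariant under translations. Therefore
\begin{equation}\label{eq-chaos2}
J(u)\le J(\tilde u)=I_0\ell_1(g)-\fc(g)+\int_0^1\big(\sigma\ell_{1-r}(g_r)-\fc(g_r)\big)\,dr.
\end{equation}
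Maximizing each term gives the first inequality in \eqref{eq-red}.

A square-integrable martingale projects to a process $x_0+\int_0^tx(r)\,dW_r$, and the span of $1$ and $\psi$ is invariant under translations. So for $u\in\cA_0$ the functions $g$ and $g_r$ lie in that span, which bounds $J^0$ from above as claimed. Conversely, choose $g$ and $g_r$ optimally in the span for $r\le1-\delta$, and let $g_r=0$ for $r>1-\delta$. The coefficients of $g_r$ are continuous on $[0,1-\delta]$, so \eqref{eq-chaos} defines an element of $\cA_0$. Letting $\delta\downarrow0$ gives the formula for $J^0$.

For \eqref{eq-test}, put $\theta=\int\psi f/(2\fc(f))$, $g=\theta I_0f$ and $g_r=\theta\sigma f\,\mathbf 1_{\{r\le1/2\}}$. Integration by parts bounds \eqref{eq-chaos} by a constant multiple of $1+\sup_{t\le1}|W_t|$, so the strategy is admissible. Since $\ell_\tau(f)=\int\psi f$ for $\tau\ge\frac12$, its value in \eqref{eq-chaos2} is the right-hand side of \eqref{eq-test}.
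\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-bench}]
Write an element of the span as $f=x/\tau+b(\psi-\bar\psi)$, where $\bar\psi$ is the mean of $\psi$ on $[0,\tau]$, so that $x=\int f$. Let $y=\int_0^\tau(t-\frac\tau2)f(t)\,dt$. Since $e^{-\gamma}\le\psi'\le1$ on $[0,1]$, we have $|y|\ge|b|e^{-\gamma}\tau^3/12$ and $\int|f|\le|x|+|b|\tau^2$. Hence
\[
|\ell_\tau(f)|\le\tau\int|f|\le12e^\gamma(|x|+|y|).
\]
For $|\xi|\le e^{-\gamma}/4$, Taylor's formula gives
\[
|\hat f(\xi)|\ge|x+i\xi y|-\frac{\xi^2\tau^2}8\int|f|\ge\Big(\frac1{\sqrt2}-\frac38\Big)|\xi|\,(|x|+|y|)\ge\frac{|\xi|\,|\ell_\tau(f)|}{48e^\gamma}.
\]
By \eqref{eq-spec}, $\fc(f)\ge\cE(f)\ge\frac12(48e^\gamma)^{-2}\ell_\tau(f)^2\,m_2(e^{-\gamma}/4)$, and the lemma follows.
\end{proof}

\end{document}
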